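# Bond Dimension Lower Bounds for Continuous-Valued Born Machines on Densities with Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-valued matrix product state Born machines approximate a smooth, strictly positive density with an error that decays faster than any power of the bond dimension $\chi$. We show that positivity cannot be dropped, even for polynomial densities and even when feature maps and phases are chosen freely. We construct a quartic density of 58 variables that is exactly a mixture of two Born machines, but from which every single complex Born machine has Jensen–Shannon divergence at least $c\chi^{-C}$. Here the site order is fixed, and $C$ is a constant that we do not evaluate. A smooth variant in 87 variables has the same property for every site order and every binary tree network. Both examples come from a theorem that turns the number of squares needed to write a nonnegative form into a bound on approximation. For real amplitudes we find exact exponents, up to logarithmic factors. The worst-case error over a sufficiently large $C^k$ ball of bivariate densities is of order $\chi^{-3}$ for every $k\ge4$. The error is of order $\chi^{-4}$ for a quadratic density of three variables that a complex Born machine represents exactly with $\chi=2$.

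## I. Introduction

Tensor networks give compact descriptions of functions of many variables, and Born machines (BMs) turn them into generative models by taking a squared modulus [1]. Meiburg et al. [2] extended matrix product state (MPS) BMs to continuous data by attaching a feature map to each site. Their universal approximation theorem states that a density $P$ on $[0,1]^N$ with $k\ge N$ bounded derivatives is approximated in Jensen–Shannon (JS) divergence to within
$$\eta_1\chi^{-(k-1)/2}+\eta_2D^{-k},\tag{1}$$
where $\chi$ is the bond dimension and $D$ the feature dimension.

That theorem assumes $P\ge P_{\min}>0$, because its proof approximates $\sqrt P$, which can be singular where $P$ vanishes. One might expect the assumption to be an artifact. A BM may use $e^{i\theta}\sqrt P$ for any phase function $\theta$, and a good phase can remove a singularity: $|x-y|$ has infinite rank, while $x-y$ has rank two. The compression layer of [2] also lets the features adapt to the target. A lower bound must therefore cover all phases and all features, however irregular.

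In this paper we prove such bounds. Our main theorem associates a polynomial density to each nonnegative form $p$. If $p$ is a sum of $\ell$ squares, then $\ell$ squared real MPS represent the density exactly. Otherwise their error is at least a fixed inverse power of $\chi$. Taking $\ell=2$ shows that, without positivity, no bound like (1) can have an exponent of $\chi$ that grows indefinitely with $k$. A separate arithmetic argument gives the optimal exponent for real BMs of two variables, and a separation of real from complex BMs in three variables.

## II. Background

### A. Continuous-valued Born Machines

A continuous-valued MPS of bond dimension $\chi$ is a function
$$\Phi(x_1,\dots,x_N)=A_1(x_1)A_2(x_2)\cdots A_N(x_N)$$
on $[0,1]^N$, where the $A_i$ are matrices of size at most $\chi\times\chi$, the first a row and the last a column. In [2], the entries of $A_i$ lie in the span of $D$ feature functions. We allow arbitrary square-integrable entries, which covers every feature map, feature dimension and compression layer.

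A kernel has *rank* at most $\chi$ if it is a sum of $\chi$ products $g(x)h(y)$. An MPS has this property whenever $x$ and $y$ collect the variables on the two sides of a bond.

A BM is the density $|\Phi|^2$ of a unit-norm MPS. We call it *real* if both its cores and its features are real. An *$\ell$-square model* is a density $\Phi_1^2+\dots+\Phi_\ell^2$ in which each $\Phi_j$ is a real MPS. We write $E_{\mathbb R}(P,\chi)$, $E_{\mathbb C}(P,\chi)$ and $E_\ell(P,\chi)$ for the infimum of $\mathrm{JS}(P,Q)$ over real BMs, complex BMs and $\ell$-square models $Q$ of bond dimension $\chi$.

The real and imaginary parts of a complex MPS are real MPS of twice the bond dimension. A mixture of $\mu$ complex BMs is therefore a $2\mu$-square model, and
$$E_{\mathbb C}(P,\chi)\ge E_2(P,2\chi).\tag{2}$$

Our proofs use the squared Hellinger distance $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2$. It agrees with JS up to absolute constant factors, since the ratio of the two integrands extends to a positive continuous function of $P/(P+Q)\in[0,1]$. As $\mathrm{KL}\ge H^2$, our lower bounds also apply to the Kullback–Leibler divergence minimized in training.

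### B. Baseline Approximation Rates

A polynomial of degree less than $D$ in each variable is an MPS of bond dimension at most $D^m$, where $m=\lfloor N/2\rfloor$. Normalizing an approximation to a unit vector at most doubles its error. Jackson's theorem applied to $\sqrt P$ thus gives
$$E_{\mathbb R}(P,\chi)=\begin{cases}O(\chi^{-2k/m})&\text{if }P\in C^k\text{ and }P\ge P_{\min}>0,\\ O(\chi^{-1/m})&\text{if }P\text{ is Lipschitz.}\end{cases}\tag{3}$$
The question is whether unlimited smoothness still gives an unlimited exponent when $P$ has zeros.

### C. Related Work

Rates for approximating a prescribed smooth amplitude are studied in [3, 4]. The exponent in (1) rests on an estimate from [5] whose dependence on dimension is corrected in [4]. We use neither that estimate nor (1).

The closest earlier separations are those of Glasser et al. [6], between real BMs, complex BMs and locally purified states. They concern exact representation of families of discrete distributions. The corresponding matrix quantities are the square root rank [7, 8] and the phaseless rank [9], and exact separations for squared circuits appear in [10]. The bounds in [7, 8] use field extensions generated by square roots of primes, a property that small perturbations destroy.

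For approximation, Li et al. [11] prove that constructing an accurate model of an arbitrary target is NP-hard. Unconditional bounds are available through positive semidefinite rank [12]. That route cannot give our separations, because their targets have finite positive semidefinite rank. We know of no earlier algebraic lower bound in $\chi$, over all phases and features, for a fixed target of this kind.

We borrow several ideas. Composing a function with an inner-product gadget is standard in communication complexity, and [12] uses a composition to relate rank to sums of squares. Scheiderer [13] and Fawzi [14] rule out exact semidefinite representations by Taylor expanding a sum of squares at a point where its terms are smooth. Our Lemma 1 is a version of the Sobolev estimate for the Radon transform [15], and Lafforgue [16] used such averaging to obtain continuity of arbitrary matrix coefficients. The additional step here is a Taylor expansion for rough low-rank kernels that tolerates errors and preserves the *number* of squares.

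## III. Limits of Complex Born Machines and Their Mixtures

Let $p$ be a nonzero, nonnegative form (homogeneous polynomial) of degree $2d\ge2$ on $\mathbb R^r$, and put $n=r+8d+1$. For $a\in[0,1]^n$ and $b'\in[0,1]^{n+r-1}$, define $a\star b'\in[0,\frac18]^r$ by
$$(a\star b')_j=\frac1{8n}\sum_{i=1}^na_i\,b'_{i+j-1}.$$
Let $x=(u,a,a')$ and $y=(u',b,b')$ each range over $[0,1]^r\times[0,1]^n\times[0,1]^{n+r-1}$, and set
$$f(x,y)=(u+a\star b')-(u'+b\star a').\tag{4}$$
Write $P_p$ for the density proportional to $p\circ f$. It is a polynomial in $N=8r+32d+2$ variables. We order the sites with $x$ before $y$.

**Theorem 1.** *Let $p$ be as above and let $\ell\ge1$.*

1. *If $p$ is a sum of $\ell$ squares of real forms, then $P_p$ is exactly an $\ell$-square model with finite bond dimension and $d+1$ polynomial features per site.*
2. *Otherwise there are $c,C>0$, depending only on $p$ and $\ell$, such that $E_\ell(P_p,\chi)\ge c\chi^{-C}$ for all $\chi\ge1$.*

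The proof is in Appendix A. The bilinear terms in (4) force the moments of any model to vary smoothly with the value of $f$. Near the zero set of $f$, this lets us approximate the $\ell$ amplitudes by $\ell$ random forms of degree $d$ in $f$. Their squares must then nearly sum to $p$.

A sum of $\ell$ squared linear forms is a quadratic form of rank at most $\ell$. Choosing $p(z)=z_1^2+\dots+z_r^2$ therefore gives the following.

**Corollary 1.** *For the site order above, the quartic density $P\propto f_1^2+f_2^2+f_3^2$ on $[0,1]^{58}$ is a mixture of two complex BMs with $D=2$ and bond dimension at most $52$, and it satisfies $E_{\mathbb C}(P,\chi)\ge c\chi^{-C}$. More generally, for each $\mu\ge1$ some quartic density of $16\mu+42$ variables is a mixture of $\mu+1$ complex BMs, but has JS divergence at least $c_\mu\chi^{-C_\mu}$ from every mixture of $\mu$ complex BMs of bond dimension $\chi$.*

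Together with (3), this shows that a single BM needs bond dimension $\varepsilon^{-\Theta(1)}$ to reach error $\varepsilon$ on $P$. In particular, (1) fails for this $P$ when $k>2C+1$, whatever the constants $\eta_1,\eta_2$.

The result also constrains the constants for positive densities. The densities $P_\nu=(1-\nu)P+\nu$ are bounded below by $\nu$ and have uniformly bounded derivatives, while $H^2(P,P_\nu)\le\|P-P_\nu\|_1\le2\nu$. If $\nu$ is a small multiple of $\chi^{-C}$, the triangle inequality gives $E_{\mathbb C}(P_\nu,\chi)\ge c'\chi^{-C}$. Along this sequence, a bound $\eta_1\chi^{-\kappa}$ with $\kappa>C$ requires $\eta_1\ge c''\nu^{1-\kappa/C}$.

For a smooth target, the dependence on the network layout can be removed.

**Corollary 2.** *There is a $C^\infty$ density on $[0,1]^{87}$, equal to a mixture of two complex BMs, whose JS divergence from every complex BM of bond dimension $\chi$ is at least $c\chi^{-C}$. This holds for MPS with any site order and for tensor networks on any binary tree.*

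## IV. Sharp Exponents for Real Born Machines

For real amplitudes, two or three variables suffice and the exponents can be identified.

**Theorem 2.** *Let $\chi\ge2$.*

1. *Fix $k\ge4$ and $L\ge12$. Let $\mathcal P$ be the set of $C^k$ densities on $[0,1]^2$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$. Then*
$$c(\chi\log\chi)^{-3}\le\sup_{P\in\mathcal P}E_{\mathbb R}(P,\chi)\le C_L\,\chi^{-3}.$$
2. *The density $P_*(x,y,z)=2|x-y+iz|^2$ on $[0,1]^3$ is a complex BM with bond and feature dimensions $2$. For every site order,*
$$c(\chi\log\chi)^{-4}\le E_{\mathbb R}(P_*,\chi)\le C\chi^{-4}.$$

The proof is in Appendix B. It samples the amplitude on a random grid where, for every choice of signs, the result is close to an integer matrix. An integer matrix close enough to low rank must itself have fairly low rank. Subtracting it leaves a nearly diagonal matrix, whose rank cannot be small.

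## V. Conclusions

Strict positivity is essential to the fast convergence of continuous-valued BMs in the bond dimension. Phases and learned features cannot replace it. On our examples, passing from real to complex amplitudes, or adding one mixture component, changes an algebraic error into an exact representation.

Our proof of Theorem 1 yields a large exponent $C$, which does not match (3). We have not determined the optimal exponent for complex amplitudes or the fewest variables needed. We also do not know whether the logarithms in Theorem 2 are necessary.

## References

1. Z.-Y. Han, J. Wang, H. Fan, L. Wang and P. Zhang, Unsupervised generative modeling using matrix product states, Phys. Rev. X 8, 031012 (2018).
2. A. Meiburg, J. Chen, J. Miller, R. Tihon, G. Rabusseau and A. Perdomo-Ortiz, Generative learning of continuous data by tensor networks, arXiv:2310.20498.
3. R. Schneider and A. Uschmajew, Approximation rates for the hierarchical tensor format in periodic Sobolev spaces, J. Complexity 30 (2014).
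4. M. Griebel and H. Harbrecht, Analysis of tensor approximation schemes for continuous functions, arXiv:1903.04234.
5. D. Bigoni, A. Engsig-Karup and Y. Marzouk, Spectral tensor-train decomposition, SIAM J. Sci. Comput. 38 (2016).
6. I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac, Expressive power of tensor-network factorizations for probabilistic modeling, arXiv:1907.03741.
7. H. Fawzi, J. Gouveia, P. Parrilo, R. Robinson and R. Thomas, Positive semidefinite rank, Math. Program. 153 (2015).
8. T. Lee and Z. Wei, The square root rank of the correlation polytope is exponential, arXiv:1411.6712.
9. A. Goucha and J. Gouveia, The phaseless rank of a matrix, SIAM J. Appl. Algebra Geom. 5 (2021).
10. L. Loconte, S. Mengel and A. Vergari, Sum of squares circuits, AAAI (2025).
11. C. Li, Z. Tao, Y. Cong, J. Xu and Q. Zhao, On the approximation complexity of matrix product operator Born machines, arXiv:2605.11471.
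12. J. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, arXiv:1411.6317.
13. C. Scheiderer, Spectrahedral shadows, arXiv:1612.07048.
14. H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, arXiv:1905.02575.
15. F. Natterer, *The Mathematics of Computerized Tomography* (1986).
16. V. Lafforgue, Un renforcement de la propriété (T), Duke Math. J. 143 (2008).
17. C. Fefferman and D. H. Phong, On positivity of pseudo-differential operators, Proc. Natl. Acad. Sci. USA 75 (1978).
18. P. Guan, $C^2$ a priori estimates for degenerate Monge–Ampère equations, Duke Math. J. 86 (1997).

## Appendix A: Proof of the Results for Complex Born Machines and Mixtures

### 1. Analytic Preliminaries

Put $m=N/2$ and $\omega=(a',b')$, and define
$$x_s=(s-a\star b',\,a,\,a'),\qquad y_t=(t-b\star a',\,b,\,b').$$
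For $s,t\in I=[\frac14,\frac34]^r$, both points lie in $[0,1]^m$ and
$$f(x_s,y_t)=s-t.$$
The map $(s,t,a,b,\omega)\mapsto(x_s,y_t)$ is injective and preserves volume.

The symbol $\mathbb E$ denotes the average over independent uniform $a,b\in[0,1]^n$ with $\omega$ fixed, and $\|\cdot\|_2,\|\cdot\|_4$ denote the associated $L^2$ and $L^4$ norms. Under this average, $x_s$ and $y_t$ are independent. We use $|\cdot|$ for Euclidean and Frobenius norms.

**Lemma 1.** *Let $A\in L^2([0,1]^m)$, extended by zero. For almost every $\omega$, the function $\bar A(s)=\mathbb E\,A(x_s)$ agrees almost everywhere with a $C^{4d}$ function on $\mathbb R^r$, and*
$$\int\|\bar A\|_{C^{4d}}^2\,d\omega\le C\|A\|_{L^2}^2,$$
*where $C$ depends only on $r$ and $d$. The same holds with $y_t$ in place of $x_s$.*

*Proof.* For $\xi\in\mathbb R^r$, define $T_\xi:\mathbb R^{n+r-1}\to\mathbb R^n$ by $\xi\cdot(a\star b')=a\cdot T_\xi b'$. If $\hat A$ is the Fourier transform of $A$ in $u$, then the Fourier transform of $\bar A$ is
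$$\mathcal F\bar A(\xi)=\int\hat A(\xi,a,a')\,e^{-ia\cdot T_\xi b'}\,da.$$

The vector $8nT_\xi^{\mathsf T}a$ lists the coefficients of the product of the polynomials with coefficient vectors $\xi$ and $a$. It is nonzero when both factors are nonzero, so compactness gives $|T_\xi^{\mathsf T}a|\ge c|\xi||a|$. All $n$ singular values of $T_\xi$ are thus at least $c|\xi|$. Hence, for $b'$ uniform in its cube, $T_\xi b'$ has density at most $C|\xi|^{-n}$.

Plancherel's theorem in $a$ for $|\xi|\ge1$, and Cauchy–Schwarz for $|\xi|<1$, now give
$$\int|\mathcal F\bar A(\xi)|^2\,db'\le C(1+|\xi|)^{-n}\int|\hat A(\xi,a,a')|^2\,da.$$
Multiply by $(1+|\xi|)^n$ and integrate over $\xi$ and $a'$. This bounds the mean squared Sobolev norm of $\bar A$ of order $n/2$. Since $n/2>4d+r/2$, Sobolev embedding proves the claim. The case of $y_t$ is symmetric. ∎

**Lemma 2.** *Let $0<\eta\le1$, and let $g$ be a $C^j$ function from the ball $|z|\le\eta$ in $\mathbb R^r$ to a Banach space. Suppose that $\|g\|\le M\eta^j$ and that all derivatives of order $j$ are bounded by $M$. Then $\|\partial^\gamma g(0)\|\le CM\eta$ for $|\gamma|<j$, where $C$ depends only on $r$ and $j$.*

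*Proof.* Composing with functionals of norm one reduces to scalar $g$. Its Taylor polynomial of degree $j-1$ is bounded by $CM\eta^j$ on the ball. Rescale to the unit ball and use equivalence of norms on polynomials of that degree. This gives $|\partial^\gamma g(0)|\le CM\eta^{j-|\gamma|}$. ∎

### 2. Proof of Theorem 1

If $p=\sum_{j\le\ell}g_j^2$, then the functions $g_j\circ f$ are polynomials of degree at most $d$ in each variable. This proves the first part. The second follows from the next theorem, after rescaling the amplitudes by the normalization constant of $P_p$ and comparing $H^2$ with JS.

**Theorem 3.** *Suppose that $p$ is not a sum of $\ell$ squares of real forms. There is a constant $C=C(p,\ell)$ such that, for every integer $\Lambda\ge2$ and every $\Phi\in L^2([0,1]^m\times[0,1]^m;\mathbb R^\ell)$ whose components have rank at most $\Lambda$,*
$$\iint\Big(|\Phi|-\sqrt{p\circ f}\Big)^2dx\,dy\ge\Lambda^{-C}.\tag{5}$$

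*Proof.* In this proof, $X\lesssim Y$ means $X\le\Lambda^CY$ for some $C$ depending only on $p$ and $\ell$. Since $\Lambda\ge2$, this notation absorbs constant factors too.

Let $0<\lambda\le\frac12$, and set
$$h=\lambda^5,\qquad\eta=\lambda^{20d+8},\qquad\varepsilon=\eta^{4d(2r+1)}.$$
Assume that the integral in (5) is at most $\varepsilon$. As $\varepsilon$ is a fixed power of $\lambda$, it suffices to deduce $1\lesssim\lambda$. We do this in five steps.

***(a) Bound the factors.*** Write $\Phi(x,y)=U(x)v(y)$, where $v$ is a column of $q=\ell\Lambda$ orthonormal real functions and $U(x)$ is an $\ell\times q$ matrix. Take Borel representatives. We have $\int|v|^2=q$, and $\int|U|^2=\iint|\Phi|^2$ is bounded by a constant.

Put $K=32\cdot4^r$. By Markov's inequality, there are indicator functions $\alpha(x)$ and $\beta(y)$, each vanishing on a set of measure at most $1/K$, with $|\alpha U|\lesssim1$ and $|\beta v|\lesssim1$. Replace $U$ by $\alpha U$ and $v$ by $\beta v$. The new $\Phi=Uv$ satisfies
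$$\iint\Big(|\Phi|-\alpha\beta\sqrt{p\circ f}\Big)^2\le\varepsilon.$$
We write $U_s,\alpha_s$ for values at $x_s$ and $v_t,\beta_t$ for values at $y_t$, and set $\Phi_{s,t}=U_sv_t$.

***(b) Choose a slice with smooth moments.*** Apply Lemma 1 to each monomial of degree at most four in the entries of $(\alpha,U)$, and likewise for $(\beta,v)$. Call the resulting averages the *moments*. Both the number of these monomials and their sizes are $\lesssim1$.

A nonnegative random variable exceeds four times its mean with probability at most $\frac14$. We can therefore fix $\omega$ so that all three of the following hold:

- The sum of the squared $C^{4d}$ norms of the moments is $\lesssim1$.
- $\int_I\int_I\mathbb E\big(|\Phi_{s,t}|-\alpha_s\beta_t\sqrt{p(s-t)}\big)^2\,ds\,dt\le4\varepsilon$.
- $\int_I(2-\mathbb E\alpha_t-\mathbb E\beta_t)\,dt\le8/K$.

Call a point of $I$ *regular* if every moment agrees there with its continuous version. Almost every point is regular. We use random variables only at regular points, and extend expressions in the moments to other points by continuity.

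By the third property, some regular $t_0\in[\frac38,\frac58]^r$ has $\mathbb E\alpha_{t_0}\ge\frac12$ and $\mathbb E\beta_{t_0}\ge\frac12$. Translate both $s$ and $t$ so that $t_0=0$. Then $I$ contains the ball of radius $2h$.

Consider
$$\Xi(s,t)=\mathbb E\big(|\Phi_{s,t}|^2-\alpha_s\beta_t\,p(s-t)\big)^2.$$
Expanding the square and using independence expresses $\Xi$ through the moments, so its Lipschitz constant is $\lesssim1$. By (a) and the second property, its integral over $I\times I$ is $\lesssim\varepsilon$.

On a fixed box in $\mathbb R^{2r}$, a nonnegative function with Lipschitz constant $B$ and integral $J$ is at most $C(B^{2r}J)^{1/(2r+1)}+CJ$, as one sees by integrating near its maximum. Hence
$$\Xi(s,t)\lesssim\eta^{4d},\qquad\|\Phi_{s,t}\|_4\lesssim|s-t|^d+\eta^d.\tag{6}$$

Let $\Sigma(t)=\mathbb E\,v_tv_t^{\mathsf T}$. The matrix $U_s\Sigma(t)$ is the average of $\Phi_{s,t}v_t^{\mathsf T}$ over $b$. Jensen's inequality and (6) give
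$$\|U_s\Sigma(t)\|_4\lesssim|s-t|^d+\eta^d\tag{7}$$
for regular $s$ and, by continuity, all $t\in I$.

***(c) Remove the directions of small variance.*** Define the random vector $w=(\Sigma(0)+\lambda\,\mathrm{Id})^{-1}v_0$. It is independent of $U_s$ and satisfies $|w|\lesssim\lambda^{-1}$. We have
$$\Phi_{s,0}=U_s\Sigma(0)w+R_s,\qquad R_s=U_s(\lambda w).\tag{8}$$

If $\sigma_1,\dots,\sigma_q\ge0$ are the eigenvalues of $\Sigma(0)$, then
$$\mathbb E|\lambda w|^2=\sum_i\frac{\lambda^2\sigma_i}{(\sigma_i+\lambda)^2}\le q\lambda.$$
Since $|\lambda w|\le|v_0|\lesssim1$, it follows that $\mathbb E|\lambda w|^4\lesssim\lambda$.

The function $\varphi(s)=\mathbb E|R_s|^4$ is a linear combination of fourth moments of $U_s$, whose coefficients are fourth moments of $\lambda w$. Therefore $\|\varphi\|_{C^{4d}}\lesssim\lambda$.

On the other hand, (6), (7) and (8) give $\varphi(s)\lesssim\lambda^{-4}\eta^{4d}$ for $|s|\le\eta$. By Lemma 2, all derivatives of $\varphi$ at $0$ of order less than $4d$ are $\lesssim\lambda^{-4}\eta$. Taylor's theorem gives $\varphi(s)\lesssim\lambda^{-4}\eta+\lambda|s|^{4d}$. Since $\eta^{1/4}=\lambda^2h^d$, we obtain
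$$\|R_s\|_4\lesssim\lambda^{1/4}h^d\qquad(|s|\le h).\tag{9}$$

***(d) Approximate the remaining term by forms.*** Fix a regular $s$ with $|s|\le h$. Regard $g(z)=U_s\Sigma(s-z)$, for $|z|\le h$, as a function with values in the $L^4$ space of random matrices. Its $C^{d+1}$ norm is $\lesssim1$. Only $\Sigma$ is differentiated here, so no regularity of $U$ is needed.

By (7), $\|g(z)\|_4\lesssim\eta^d$ for $|z|\le\eta$. Lemma 2 shows that the derivatives of $g$ at $0$ of order less than $d$ are $\lesssim\eta$. Expand $g(s)$ about $z=0$, and replace $\partial^\gamma\Sigma(s)$ by $\partial^\gamma\Sigma(0)$ in the terms of order $d$. This yields
$$\Big\|U_s\Sigma(0)-(-1)^d\sum_{|\gamma|=d}\frac{s^\gamma}{\gamma!}\,U_s\,\partial^\gamma\Sigma(0)\Big\|_4\lesssim\eta+h^{d+1}.\tag{10}$$

Define a random $\ell$-tuple of forms of degree $d$ in $\tau\in\mathbb R^r$ by
$$Y_s(\tau)=(-1)^d\sum_{|\gamma|=d}\frac{\tau^\gamma}{\gamma!}\,U_s\,\partial^\gamma\Sigma(0)\,w.$$
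For almost every $\tau$ in the unit ball, $h\tau$ is regular. For such $\tau$, (8), (9) and (10) give
$$\big\|h^{-d}\Phi_{h\tau,0}-Y_{h\tau}(\tau)\big\|_4\lesssim\lambda^{1/4}+\lambda^{-1}(\eta h^{-d}+h)\lesssim\lambda^{1/4}.\tag{11}$$

***(e) Compare all directions at one point.*** For $|\tau|\le1$, put
$$\Gamma(s,\tau)=\mathbb E\big(|Y_s(\tau)|^2-\alpha_s\beta_0\,p(\tau)\big)^2.$$
By (6) and the homogeneity of $p$,
$$\|h^{-d}\Phi_{h\tau,0}\|_4\lesssim1,\qquad\big\||h^{-d}\Phi_{h\tau,0}|^2-\alpha_{h\tau}\beta_0\,p(\tau)\big\|_2\lesssim(\eta/h)^{2d}.$$
Combine these bounds with (11) and the inequality $\big\||X|^2-|X'|^2\big\|_2\le\|X-X'\|_4\|X+X'\|_4$. The result is $\Gamma(h\tau,\tau)\lesssim\lambda^{1/2}$.

For fixed $\tau$, the function $\Gamma(\cdot,\tau)$ is a linear combination of the moments of $(\alpha_s,U_s)$, with coefficients $\lesssim\lambda^{-4}$ that do not depend on $s$. Its Lipschitz constant is thus $\lesssim\lambda^{-4}$. For almost every $\tau$ in the unit ball,
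$$\Gamma(0,\tau)\lesssim\lambda^{1/2}+\lambda^{-4}h\lesssim\lambda^{1/2}.\tag{12}$$

The sums of $\ell$ squares of forms of degree $d$ make up a closed set, because a bound on such a sum bounds the coefficients of each form. Thus $p$ lies at some distance $\delta>0$ from this set in $L^2$ of the unit ball. Every realization of $|Y_0(\cdot)|^2$ belongs to the set, and $\alpha_0\beta_0=1$ with probability at least $\frac14$. Consequently
$$\int_{|\tau|\le1}\Gamma(0,\tau)\,d\tau\ge\delta^2/4.$$
Together with (12), this gives $1\lesssim\lambda$. ∎

### 3. Proof of Corollaries 1 and 2

For Corollary 1, take $d=1$, $r=2\mu+1$ and $p(z)=|z|^2$. This form is not a sum of $2\mu$ squares, so Theorem 1 gives the lower bound, with $N=16\mu+42$. The amplitudes $f_1+if_2,\dots,f_{2\mu-1}+if_{2\mu}$ and $f_{2\mu+1}$ give the exact mixture. When $\mu=1$ we have $n=12$, and each $f_j$ is a sum of $26$ products of affine univariate functions. This gives the stated bond and feature dimensions.

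For Corollary 2, use this map $f$ of $29+29$ variables. For each injective assignment of its variables to the 87 sites, choose a small cube in $[0,1]^{87}$ and a smooth product cutoff equal to one on it. Make the supports of the cutoffs disjoint. Multiply each cutoff by the correspondingly assigned copy of $f$, rescaled to its cube, and let $G$ be the sum of these products. Each component of $G$ is a finite sum of products of univariate functions. Hence the smooth density proportional to $|G|^2$ is a mixture of two complex BMs.

A tree of maximum degree three with 87 leaves has an edge with at least 29 leaves on each side. This includes every ordering of an MPS. Choose an assignment that places $x$ and $y$ on opposite sides of that edge, and restrict the model to the corresponding cube. For each value of the unused variables, the real and imaginary parts of the amplitude have rank at most $2\chi$ in $(x,y)$. Rescale, apply Theorem 3 with $\ell=2$, and integrate over the unused variables. ∎

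## Appendix B: Proof of the Results for Real Born Machines

### 1. A Bound for Every Sign Pattern

**Lemma 3.** *There are absolute constants $C_0,c>0$ with the following property. Let $\chi\ge2$, let $M\ge C_0\chi\log\chi$ be a multiple of four, and let $\frac1{80M}\le h\le\frac1{40M}$. Then every real kernel $\Psi$ on $[0,1]^2$ of rank at most $\chi$ satisfies*
$$\mathcal E:=\iint\Big(|\Psi(x,y)|-\sqrt{(x-y)^2+h^2}\Big)^2dx\,dy\ge cM^{-3}.$$

*Proof.* Write $e(x,y)$ for the integrand.

***(a) Sample on a random grid.*** Put $\Delta_0=1/(20M)$. Choose $\xi\in[0,\frac12]$ and $\Delta\in[\Delta_0,2\Delta_0]$ independently and uniformly. For $1\le i,j\le M$, let
$$x_i=\xi+(4i+1)\Delta,\qquad y_j=\xi+4j\Delta,\qquad T_{ij}=|4(i-j)+1|.$$
These points lie in $[0,1]$, and $|x_i-y_j|=\Delta T_{ij}$. The entries of $T$ are odd integers at most $4M$. Each value occurs at most $M$ times, and the value $1$ occurs exactly on the diagonal.

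The map $(\xi,\Delta)\mapsto(x_i,y_j)$ has Jacobian of modulus $T_{ij}$. So $(x_i,y_j)$ has density at most $2/(\Delta_0T_{ij})$, supported where $T_{ij}\in[\rho/2,\rho]$ with $\rho=|x-y|/\Delta_0$. The reciprocals of the positive integers in any interval $[\rho/2,\rho]$ sum to at most $2$. The expectation of $\sum_{i,j}e(x_i,y_j)$ is therefore at most $4M\mathcal E/\Delta_0=80M^2\mathcal E$. Fix a grid that meets this bound.

The matrix $X_{ij}=\Psi(x_i,y_j)/\Delta$ has rank at most $\chi$. Choose signs $S_{ij}$ with $X_{ij}=S_{ij}|X_{ij}|$, and put $\theta=h/\Delta\in[\frac18,\frac12]$. Then $X=Z+W+F$, where
$$Z_{ij}=S_{ij}T_{ij},\qquad W_{ij}=S_{ij}\Big(\sqrt{T_{ij}^2+\theta^2}-T_{ij}\Big),\qquad\|F\|_{\mathrm F}^2\le32000\,M^4\mathcal E.\tag{13}$$

Let $\sigma=\theta^2/2\in[\frac1{128},\frac18]$. We have $|W_{ij}|\le\sigma/T_{ij}$ and $|W_{ii}|\ge\frac{15}{16}\sigma$. Write $W_0$ for the diagonal part of $W$. Since the inverse squares of the positive odd integers sum to $\pi^2/8$,
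$$\|W\|_{\mathrm F}\le1.12\,\sigma\sqrt M,\qquad\|W-W_0\|_{\mathrm F}\le0.49\,\sigma\sqrt M.$$

By (13), it suffices to prove $\|F\|_{\mathrm F}>0.1\,\sigma\sqrt M$. Suppose otherwise. Then $\|X-Z\|_{\mathrm F}\le1.22\,\sigma\sqrt M\le\sqrt M/6$.

***(b) Bound the rank of the integer part.*** Suppose $Z$ has a nonsingular square submatrix $Z'$ of size $\chi+M/4$. Its first $\chi$ singular values are at most $\|Z\|_{\mathrm F}\le4M^2$.

The matching submatrix of $X$ has rank at most $\chi$. By the Eckart–Young theorem, the squares of the remaining $M/4$ singular values of $Z'$ sum to at most $M/36$. The arithmetic–geometric mean inequality bounds the product of these singular values by $3^{-M/4}$. As $\det Z'$ is a nonzero integer,
$$1\le|\det Z'|\le(4M^2)^\chi\,3^{-M/4}.$$
This is false when $C_0$ is large. Hence $\operatorname{rank}Z<\chi+M/4$.

***(c) Compare the remainder with its diagonal.*** For large $C_0$, the matrix $W+F=X-Z$ has rank at most $2\chi+M/4\le M/2$. All singular values of $W_0$ are at least $\frac{15}{16}\sigma$, so
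$$\|W+F-W_0\|_{\mathrm F}\ge\tfrac{15}{16}\,\sigma\sqrt{M/2}>0.66\,\sigma\sqrt M.$$
The bounds in (a) make the left side at most $0.59\,\sigma\sqrt M$, a contradiction. ∎

### 2. Proof of Theorem 2

***(a) Lower bounds.*** Take $M$ of order $\chi\log\chi$ as in Lemma 3. For $h=1/(40M)$, the density
$$\frac{(x-y)^2+h^2}{\frac16+h^2}$$
has all its partial derivatives bounded by $12$, so it belongs to $\mathcal P$. By Lemma 3, its squared Hellinger distance from any real BM of bond dimension $\chi$ is at least $cM^{-3}$.

For $P_*$, fixing $z$ in a real MPS leaves a kernel of rank at most $\chi$ in $(x,y)$, whatever the site order. Apply Lemma 3 with $h=z$, and integrate over $z\in[\frac1{80M},\frac1{40M}]$. This gives the bound $cM^{-4}$. The complex amplitude $\sqrt2(x-y+iz)$ is a sum of affine single-site terms, so it has bond and feature dimensions $2$.

***(b) Upper bound in two variables.*** We use the Fefferman–Phong theorem [17], proved in detail in [18]. It states that a nonnegative function $g$ on $\mathbb R$ with bounded derivatives through order four equals $|G|^2$ for a map $G:\mathbb R\to\mathbb R^J$. Here $J$ is an absolute constant, and $\|G\|_{C^{1,1}}$ is bounded in terms of $\|g\|_{C^4}$.

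Fix $y$ and apply this to $g(t)=P\big(\frac{1-\cos\pi t}2,y\big)$. Then $\psi=\sqrt g=\sup_{|e|=1}e\cdot G$ is Lipschitz, and $\psi(t)+C_Lt^2$ is convex. Thus $\psi''$ is a measure of total variation at most $C_L'$ on $[0,1]$, uniformly in $y$.

Interpolate $\psi$ linearly at $\chi$ equally spaced nodes, with spacing $\Delta=1/(\chi-1)$. On a cell where $|\psi''|$ has mass $m_i$, the error is at most $\Delta m_i$. The squared $L^2$ error is therefore at most $\Delta^3\sum_im_i^2\le(C_L')^2\Delta^3$.

The interpolant is a sum of $\chi$ fixed functions of $x$, each multiplied by a function of $y$. Since $dx\le\frac\pi2\,dt$, integrating over $y$ and normalizing gives $E_{\mathbb R}(P,\chi)=O_L(\chi^{-3})$.

***(c) Upper bound for $P_*$.*** Divide $[0,1]^3$ into cubes of side $1/J$, and let $\rho$ be the distance to the line $x=y$, $z=0$. Then $\sqrt{P_*}=O(\rho)$, and its third derivatives are $O(\rho^{-2})$.

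On cubes within distance $1/J$ of the line, approximate $\sqrt{P_*}$ by zero. These cubes have total volume $O(J^{-2})$ and contribute squared error $O(J^{-4})$. On each remaining cube, use a quadratic Taylor polynomial. Together they contribute at most
$$C\int_{1/J}^\infty J^{-6}\rho^{-4}\,\rho\,d\rho=O(J^{-4}).$$
The approximation uses $3J$ real features per site. On three sites its bond dimension is therefore at most $3J$, in any order. Taking $J=\lfloor\chi/3\rfloor$ and normalizing proves the bound for large $\chi$. Enlarging the constant covers the remaining values. ∎
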